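\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Controllability of the Vlasov--Poisson--Fokker--Planck system\\ from sets meeting every hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This Note studies the Vlasov--Poisson--Fokker--Planck system on the torus, with a source control that acts at all velocities and is compactly supported in an open set $\omega$ of positions. Without the electric field, every nonempty $\omega$ gives null controllability. We show that the system linearized at the Maxwellian is null controllable for Schwartz data if and only if $\omega$ meets every hyperplane of the torus, whatever the control time. Under the same condition, the nonlinear system can be driven in any time from any Schwartz datum to any uncontrolled Schwartz trajectory. No smallness is assumed, and no sign constraint is imposed on the solution.

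\medskip
\noindent\textbf{R\'esum\'e.} Sur le tore, avec un contr\^ole agissant \`a toutes les vitesses et \`a support compact dans un ouvert $\omega$, le syst\`eme de Vlasov--Poisson--Fokker--Planck lin\'earis\'e est contr\^olable \`a z\'ero dans la classe de Schwartz si et seulement si $\omega$ rencontre tout hyperplan. Sous cette condition, le syst\`eme non lin\'eaire est globalement contr\^olable aux trajectoires de cette classe, en tout temps et sans contrainte de signe.
\end{abstract}

\section{Introduction and the main results}

Let $d\ge1$ and $\T^d=(\R/2\pi\Z)^d$. We are concerned with the controlled Vlasov--Poisson--Fokker--Planck system
\begin{equation}\label{NL}
Pf+E[\rho_f]\cdot\nabla_vf=u,\qquad (t,x,v)\in(0,T)\times\T^d\times\R^d,
\end{equation}
where
\[
Pf=\partial_tf+v\cdot\nabla_xf-\Delta_vf-\nabla_v\cdot(vf),\qquad
\rho_f=\int_{\R^d}f\dd v,\qquad E[\rho]=\kappa\nabla_x\Delta_x^{-1}(\rho-\bar\rho).
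\]
Here $\bar\rho$ is the mean of $\rho$ over $\T^d$, and $\kappa\ne0$ is a real constant, positive for a plasma and negative for gravitation. Linearizing at the Maxwellian $\mu(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$ gives
\begin{equation}\label{L}
Ph+E[\rho_h]\cdot\nabla_v\mu=u .
\end{equation}
We write $\cS$ for the space of real smooth functions on $\T^d\times\R^d$ all of whose derivatives decay rapidly in $v$. A control $u$ \emph{acts in} $K\subset\T^d$ if it vanishes for $x\notin K$.

Much is known when there is no field. Le Rousseau and Moyano \cite{RM} proved the null controllability of the Kolmogorov equation in the whole space from products of open sets containing equidistributed balls. Zhang \cite{Z} removed the product structure and obtained the cost $e^{C(1+1/T^3)}$. His proof sets a spectral inequality, which loses $e^{CN}$ at frequency $N$, against a decay inequality, which gains $e^{-cN^2T^3}$ for small $T$. Friction, thick sets and moving supports were then treated in \cite{BP,BEP,AM}. In the periodic setting, these methods allow any nonempty open set of positions.

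When there are no collisions, Glass \cite{G} controlled the Vlasov--Poisson system for small data in dimension two, and for large data when the control set \emph{contains} a hyperplane; see also \cite{GH,Mo}. To our knowledge, no controllability result was available for \eqref{NL} or \eqref{L}, where both effects are present.

The field term in \eqref{L} is a compact perturbation, so one might expect every open set to work again. This is false, and the right condition is the following one.

\begin{definition}
A hyperplane of $\T^d$ is the image of an affine hyperplane of $\R^d$. An open set $\omega\subset\T^d$ satisfies condition (H) if it meets every hyperplane of $\T^d$.
\end{definition}

For $d=1$, (H) means that $\omega=\T$. For $d=2$ it is the geometric control condition. For $d\ge3$ it is strictly weaker, since it holds for any neighbourhood of the union of the $d$ coordinate circles. It fails for a ball of radius less than $\pi$.

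\begin{theorem}\label{thL}
Let $\omega\subset\T^d$ be open and nonempty.
\begin{enumerate}
\item[(i)] If $\omega$ satisfies {\rm(H)}, there is a compact set $K\subset\omega$ with the following property. For all $T>0$ and $h_0\in\cS$, there are $h,u\in C^\infty([0,T];\cS)$ solving \eqref{L}, with $u$ acting in $K$, $h(0)=h_0$ and $h(T)=0$.
\item[(ii)] If $\omega$ does not satisfy {\rm(H)}, there is a real-analytic $h_0\in\cS$ of zero mass with the following property. For every $T>0$ and every $u\in L^1((0,T)\times\T^d\times\R^d)$ acting in a compact subset of $\omega$, no distributional solution $h\in C([0,T];L^1)$ of \eqref{L} satisfies $h(0)=h_0$ and $h(T)=0$.
\end{enumerate}
\end{theorem}

Condition (H) also gives a global result for the nonlinear system.

\begin{theorem}\label{thNL}
Let $\omega$ satisfy {\rm(H)} and let $K$ be as above. Let $T>0$ and $f_0\in\cS$, and let $f^*\in C^\infty([0,T];\cS)$ solve \eqref{NL} without control (for instance $f^*=\mu$). Then there are $f,u\in C^\infty([0,T];\cS)$ solving \eqref{NL}, with $u$ acting in $K$, such that
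\[
f(0)=f_0,\qquad f(T)=f^*(T).
\]
If $f_0$ and $f^*(0)$ have the same mass, the mass of $f(t)$ can be kept constant.
\end{theorem}

We shall use the norms
\[
|f|_m^2=\sum_{|\alpha|+|\beta|\le m}\|v^\beta\partial_{x,v}^\alpha f\|_{L^2(\T^d\times\R^d)}^2,\qquad
\|f\|_m=\max_{j\le m}\,\sup_t|\partial_t^jf(t)|_{m-j}.
\]
For functions of $(t,x)$, $\|\cdot\|_{C^m}$ is the usual norm. Sobolev's inequality gives $\|\rho_f\|_{C^m}\le C_m\|f\|_{m+2d}$.

\begin{corollary}\label{cor}
Assume that {\rm(H)} fails. Let $h_0$ be as in Theorem~\ref{thL}(ii), let $T>0$ and let $K\subset\omega$ be compact. If $f^\varepsilon\in C^\infty([0,T];\cS)$ solve \eqref{NL} with controls acting in $K$, and $f^\varepsilon(0)=\mu+\varepsilon h_0$, $f^\varepsilon(T)=\mu$, then $\varepsilon^{-1}\|f^\varepsilon-\mu\|_{2d+2}\to\infty$ as $\varepsilon\to0^+$.
\end{corollary}

For the nonlinear system we prove the necessity of (H) only in this sense. We also do not claim that the solution in Theorem~\ref{thNL} is nonnegative or has Gaussian tails.

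The obstruction comes from the strongly damped short plasma waves of Landau \cite{La}, whose decay rate at frequency $k$ is only of order $|k|\sqrt{\log|k|}$. This is too slow for the scheme of \cite{Z}. We turn it into a counterexample by a quantitative form of Carlson's theorem. Complex analysis was used in a related way by Koenig \cite{K1,K2} for the half-heat and Grushin equations.

The positive results rest on Proposition~\ref{track}: under (H), the control can prescribe the density \emph{exactly, on the whole torus}. Each Fourier mode of the density is carried by a beam of fast particles moving along its wave fronts. The field then becomes a known coefficient, so that no fixed point argument is needed.

\section{A substitute for the spectral inequality}

In this section and the next, $b\in C^\infty(\T^d)$ is nonnegative and not identically zero, $K=\operatorname{supp}b$ and $\sigma>0$. Condition (H) is not assumed. Constants denoted by $C$ or $C_1$ do not depend on $m$.

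We recall the propagation of smallness for analytic functions \cite[Theorem 4]{AEWZ}. Let $O\subset B_R$ have positive measure and let $\varrho>0$. There are $C>0$ and $\vartheta\in(0,1)$ such that, if $|\partial^\alpha g|\le M|\alpha|!\,\varrho^{-|\alpha|}$ on $B_{2R}$ for all $\alpha$, then $\|g\|_{L^\infty(B_R)}\le C\|g\|_{L^1(O)}^\vartheta M^{1-\vartheta}$. We need a dual form of it, in the spirit of \cite{PWX}.

\begin{lemma}\label{runge}
For $N\ge1$ there is a linear operator $B_N$ on $\cS$ such that $B_Nw=0$ for $x\notin K$ and, for all $m$,
\[
|B_Nw|_m\le C_me^{C_1N}|w|_m,\qquad |e^{-\sigma|D_x|}(1-B_N)w|_m\le C_me^{-N}|w|_m .
\]
\end{lemma}

\begin{proof}
We work in $L^2(\T^d)$ and put $\Lambda=e^{\sigma|D_x|/2}$. Apply the result above with $M=C\|\Lambda g\|$, on a ball containing a period cell. With Young's inequality it gives
\[
\|g\|^2\le \mathfrak q(g):=e^{CN}(bg,g)+e^{-2N}\|\Lambda g\|^2 .
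\]
For $\varphi\in L^2(\T^d)$, the Lax--Milgram lemma provides $g$ with $e^{CN}bg+e^{-2N}\Lambda^2g=\varphi$. Since $\mathfrak q(g)=(\varphi,g)\le\|\varphi\|\mathfrak q(g)^{1/2}$, we have $\|g\|_{H^m}\le C_m\|\Lambda g\|\le C_me^N\|\varphi\|$. Set $B_N\varphi=e^{CN}bg$, so that $e^{-\sigma|D_x|}(\varphi-B_N\varphi)=e^{-2N}g$. Letting $B_N$ act in the variable $x$ only gives the lemma.
\end{proof}

\section{A decay inequality}

Let $T\le1$ and let $F\in C^\infty([0,T]\times\T^d;\R^d)$ be a given force which is analytic in $x$ at late times:
\begin{equation}\label{an}
\sup_{T/2\le t\le T}\ \sum_{k\in\Z^d}e^{2\sigma|k|}|\hat F(t,k)|<\infty .
\end{equation}
Write $P_F=P+F\cdot\nabla_v$. Constants may now depend on $F$ and $T$.

If $Z=v^\beta\partial_{x,v}^\alpha$ with $|\alpha|+|\beta|\le m$, then $[P_F,Z]$ is a combination of operators of the same type, whose coefficients are constants or $x$-derivatives of $F$. The standard energy method therefore solves the forward Cauchy problem in $C^\infty([t_0,t_1];\cS)$, and
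\begin{equation}\label{cauchy}
|w(t)|_m\le C_m\big(|w(t_0)|_m+\sup|P_Fw|_m\big),\qquad
\|w\|_m\le C_m\big(|w(t_0)|_{2m}+\|P_Fw\|_{2m}\big).
\end{equation}
The second bound follows from the first by expressing time derivatives through the equation.

With $\hat w(k,\eta)=(2\pi)^{-d}\iint we^{-ik\cdot x-i\eta\cdot v}\dd x\dd v$, we have
\begin{equation}\label{fourier}
\widehat{Pw}=\big(\partial_t+(\eta-k)\cdot\nabla_\eta+|\eta|^2\big)\hat w .
\end{equation}
Along the characteristics $\dot\eta=\eta-k$, any smooth function $\phi(t)$ satisfies
\begin{equation}\label{char}
\frac{\mathrm d}{\mathrm dt}(\phi k+\phi'\eta)=(\phi''+\phi')\eta .
\end{equation}
Exponential Fourier weights that follow the characteristics are used in \cite{MX}.

\begin{proposition}\label{decay}
If $P_Fw=0$ on $[s,s+\tau]\subset[T/2,T]$, then
\[
|w(s+\tau)|_m\le C_me^{C/\tau^3}|e^{-\sigma|D_x|}w(s)|_m .
\]
\end{proposition}

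\begin{proof}
Take $\phi$ with values in $[0,\sigma]$, equal to $\sigma$ near $s$ and to $0$ near $s+\tau$, with $|\phi''+\phi'|\le C\tau^{-2}$. Let $M=-|\phi k+\phi'\eta|$. By \eqref{char}, the derivative of $M$ along characteristics is at most $C\tau^{-2}|\eta|$. Moreover $M(t,k,\eta)\le M(t,k-l,\eta)+\sigma|l|$. Hence, by \eqref{an}, multiplication by any $x$-derivative of $F$ is bounded for the norm $\|e^M\hat w\|_{L^2}$.

Set $Y=\sum_Z\|e^M\widehat{Zw}\|^2$ and $D=\sum_Z\||\eta|e^M\widehat{Zw}\|^2$, with $Z$ as above. The energy estimate for \eqref{fourier} reads
\[
\tfrac12Y'+D\le C\tau^{-2}(DY)^{1/2}+C_mY .
\]
Thus $Y'\le(C\tau^{-4}+C_m)Y$. Since $M=-\sigma|k|$ at time $s$ and $M=0$ at time $s+\tau$, the result follows.
\end{proof}

The iteration of Lebeau and Robbiano \cite{LR} now gives smooth null controls, with a cost of the same order as in \cite{Z}. For parabolic equations, analyticity is used in a similar way in \cite{EMZ}. From now on, ``supported in $[0,s]$'' refers to the time support of a function that is smooth for $t\in\R$.

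\begin{proposition}\label{null}
Let $T/2\le s<s+\tau\le T$.
\begin{enumerate}
\item[(i)] For $w_0\in\cS$ there is $w\in C^\infty([s,T];\cS)$ with $w(s)=w_0$ and $w=0$ for $t\ge s+\tau$, such that $P_Fw$ acts in $K$ and vanishes for $t$ near $s$. It satisfies $\|w\|_m\le C_me^{C/\tau^3}|w_0|_{4m}$ for all $m$.
\item[(ii)] For $e\in C^\infty(\R;\cS)$ supported in $[0,s]$ there is $g\in C^\infty(\R;\cS)$ supported in $[0,s+\tau]$, with $P_Fg=e$ for $x\notin K$ and $\|g\|_m\le C_me^{C/\tau^3}\|e\|_{4m}$ for all $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $\gamma=1+(2C_1+4)^{-1}$ and, with a large constant $A$,
\[
N_j=A\tau^{-3}\gamma^j,\qquad \tau_j=(1-\gamma^{-1/3})\gamma^{-j/3}\tau,\qquad t_0=s,\quad t_{j+1}=t_j+\tau_j .
\]
Then $t_j\to s+\tau$. Let $U(t,t')$ be the evolution operator of $P_F$, and let $\chi_j\ge0$ be a rescaled bump function of integral one supported in $(t_j,t_j+\tau_j/2)$. On $[t_j,t_{j+1}]$ we solve
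\[
P_Fw=-\chi_j(t)B_{N_j}U(t,t_j)w(t_j).
\]
Duhamel's formula gives
\[
w(t_{j+1})=\int\chi_j(t)\,U(t_{j+1},t)(1-B_{N_j})U(t,t_j)w(t_j)\dd t .
\]
By Proposition~\ref{decay} and Lemma~\ref{runge}, for $A$ large independently of $m$,
\[
|w(t_{j+1})|_m\le C_me^{8C/\tau_j^3-N_j}|w(t_j)|_m\le C_me^{-N_j/2}|w(t_j)|_m .
\]
Our choice of $\gamma$ gives $\frac12\sum_{i<j}N_i=(C_1+2)(N_j-N_0)$. By \eqref{cauchy}, on $[t_j,t_{j+1}]$ we therefore have
\[
\|w\|_m\le C_m^{j+1}\tau_j^{-2m-1}e^{C_1N_j-(C_1+2)(N_j-N_0)}|w_0|_{4m}\le C_m'e^{(C_1+2)N_0-N_j}|w_0|_{4m},
\]
because $C_m^j\tau_j^{-2m-1}$ is bounded by a power of $N_j$. So $w$ is flat at $s+\tau$, and we extend it by zero.

(ii) Solve $P_Fg=e$ on $[0,s]$ with $g(0)=0$, and continue with (i).
\end{proof}

The same weights show that \eqref{an} holds along uncontrolled trajectories.

\begin{lemma}\label{analytic}
If $f\in C^\infty([0,T];\cS)$ solves \eqref{NL} with $u=0$, there is $T_1\in(0,T]$ such that $\sum_ke^{t^2|k|}|\hat\rho_f(t,k)|$ is bounded on $[0,T_1]$.
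\end{lemma}

\begin{proof}
Let $M=\min\{n,|t^2k+2t\eta|\}$ with $n\ge1$, and set
\[
y_t(k)=\sup_{t'\le t,\ \eta}e^{M(t',k,\eta)}|\hat f(t',k,\eta)|,\qquad Y(t)=\sum_ky_t(k).
\]
The function $Y$ is finite and continuous, and $Y(0)$ does not depend on $n$. We have $M(t,k,\eta)\le M(t,l,0)+M(t,k-l,\eta)$ and $|\hat E(l)|\le|\kappa||\hat f(l,0)|$. By \eqref{char}, the derivative of $M$ along characteristics is at most $4|\eta|$. Hence, up to time $t$, the function $g=e^M|\hat f|$ satisfies along characteristics
\[
g'\le(8-|\eta|^2/2)\,g+|\kappa||\eta|\,(y_t*y_t)(k).
\]
The Cauchy--Schwarz inequality gives $\int_0^t|\eta(t')|\exp(-\frac12\int_{t'}^t|\eta|^2)\dd t'\le\sqrt t$. Therefore
\[
Y(t)\le e^8\big(Y(0)+|\kappa|\sqrt t\,Y(t)^2\big).
\]
By continuity, $Y\le2e^8Y(0)$ on an interval $[0,T_1]$ independent of $n$. Take $\eta=0$ and let $n\to\infty$.
\end{proof}

\section{Prescribing the density}

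In this section $\omega$ satisfies (H). When $d=1$ we take $b=1$. When $d\ge2$ we take $b$ from the next lemma. In both cases $K=\operatorname{supp}b\subset\omega$.

\begin{lemma}\label{geom}
Let $d\ge2$. There are $L>0$ and a nonnegative $b\in C_c^\infty(\omega)$ such that every $\xi\in\R^d$ is orthogonal to some unit vector $\theta$ with
\begin{equation}\label{gcc}
\int_0^Lb(x-s\theta)\dd s\ge1\qquad\text{for all }x\in\T^d .
\end{equation}
\end{lemma}

\begin{proof}
Fix a unit vector $\xi$. Each $k\in\Z^d\setminus\R\xi$ is orthogonal only to a proper subspace of $\xi^\perp$. So there is a unit vector $\theta\in\xi^\perp$ with $\Z^d\cap\theta^\perp\subset\R\xi$. By Kronecker's theorem, the closure in $\T^d$ of the half-line $x-\R^+\theta$ contains the hyperplane $x+\xi^\perp$. By (H), each of these half-lines meets $\omega$.

Compactness of $\T^d$ now gives $b_\xi$ and $L_\xi$ for which the integral in \eqref{gcc} is at least $2$. It remains at least $1$ for directions close to $\theta$, and every $\xi'$ close to $\xi$ is orthogonal to such a direction. Cover the unit sphere by finitely many of these neighbourhoods, add the corresponding $b_\xi$ and take the largest $L_\xi$.
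\end{proof}

\begin{proposition}\label{track}
Let $T\le1$ and let $F$ satisfy \eqref{an}. Let $r\in C^\infty(\R\times\T^d;\R)$ be supported in $[0,s]$, where $T/2\le s<T$. Then there is $w\in C^\infty(\R;\cS)$, supported in $[0,s']$ for some $s'<T$, such that $P_Fw$ acts in $K$ and $\rho_w=r$.
\end{proposition}

For $d=1$ one takes $w=r\mu$, so we assume $d\ge2$. We first solve the problem approximately.

\begin{lemma}\label{step}
There are an integer $a=a(d)\ge1$ and constants $N_*$, $C_{m,p}$ such that the following holds. Let $p\ge1$, $N\ge N_*$, $\tau=(\log N)^{-1/4}$ and $T/2\le s\le T-2\tau$. For every smooth real $r$ supported in $[0,s]$, there is $w\in C^\infty(\R;\cS)$ supported in $[0,s+2\tau]$ such that $P_Fw$ acts in $K$ and, for all $m$,
\begin{equation}\label{stepest}
\|w\|_m+\|\rho_w\|_{C^m}\le C_{m,p}N^{a(m+1)}\|r\|_{C^0},\qquad
\|r-\rho_w\|_{C^0}\le C_{p,p}N^{a-p}\|r\|_{C^p}.
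\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: one beam.} Let $\theta$ satisfy \eqref{gcc} and let $V\ge1$. In the variable $y=v-V\theta$, the operator $P_F$ becomes $V\mathcal T_\theta+P_F^y$. Here $\mathcal T_\theta=\theta\cdot(\nabla_x-\nabla_y)$, and $P_F^y$ is $P_F$ with $v$ replaced by $y$.

Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Set
\[
\beta(x,s')=\chi\Big(\int_0^{s'}b(x-s''\theta)\dd s''\Big),\qquad
\mathcal R_\theta g(x,y)=\int_0^L\beta(x,s')\,g(x-s'\theta,y+s'\theta)\dd s' .
\]
We have $\beta(x,0)=1$ and $\beta(x,L)=0$, and $(\theta\cdot\nabla_x+\partial_{s'})\beta$ is a multiple of $b(x)$. An integration by parts then gives
\[
\mathcal T_\theta\mathcal R_\theta g=g\qquad\text{for }x\notin K .
\]
The operator $\mathcal R_\theta$ is bounded for each norm $|\cdot|_m$, uniformly in $\theta$. The function $\ell_\theta(x)=\mathcal R_\theta1$ satisfies $\theta\cdot\nabla\ell_\theta=1$ off $K$. Hence $\Psi_\theta=\mu(y+\ell_\theta(x)\theta)$ satisfies $\mathcal T_\theta\Psi_\theta=0$ off $K$, and $\int\Psi_\theta\dd y=1$.

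\emph{Step 2: one beam for each frequency.} For $k\in\Z^d$ choose $\theta_k\perp k$ as in Lemma~\ref{geom}. We consider families $W=(W_k(t,x,y))_{k\in\Z^d}$ of complex functions, with the norms $[W]_m=\sum_k\|W_k\|_m$. The operators $\mathcal T$, $\mathcal R$ and $P_F^y$ act on $W_k$ as $\mathcal T_{\theta_k}$, $\mathcal R_{\theta_k}$ and $P_F^y$. Define
\[
(\mathcal Er)_k=\hat r(t,k)e^{ik\cdot x}\Psi_{\theta_k},\qquad \mathcal DW=\sum_k\int W_k\dd y .
\]
Then $\mathcal D\mathcal Er=r$. Since $\theta_k\cdot k=0$, we also have $\mathcal T\mathcal Er=0$ off $K$. Moreover
\[
[\mathcal Er]_m\le C_m\|r\|_{C^{m+d+1}},\qquad \|\mathcal DW\|_{C^m}\le C_m[W]_{m+2d},\qquad [P_F^yW]_m\le C_m[W]_{m+2}.
\]

Let $\tilde r$ be the convolution of $r$, at scale $1/N$, with a smooth kernel compactly supported in $(0,1)\times\R^d$, of integral one and with vanishing moments of orders $1,\dots,p$. Then $\tilde r$ is supported in $[0,s+1/N]$, and
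\[
\|\tilde r\|_{C^m}\le C_{m,p}N^m\|r\|_{C^0},\qquad \|r-\tilde r\|_{C^0}\le C_pN^{-p}\|r\|_{C^p}.
\]
Put
\[
W^0=\mathcal E\tilde r,\qquad W^{j+1}=-(1-\mathcal E\mathcal D)\mathcal RP_F^yW^j .
\]
Then $\mathcal DW^{j+1}=0$, and $\mathcal TW^{j+1}=-P_F^yW^j$ off $K$. With $c=3d+3$, induction gives
\[
[W^j]_m\le C_{m,p}N^{m+c(j+1)}\|r\|_{C^0}\qquad(0\le j\le p).
\]
Take $V=N^{c+1}$ and define
\[
w'=\Re\sum_{j=0}^pV^{-j}\sum_kW_k^j(t,x,v-V\theta_k),\qquad
e=V^{-p}\Re\sum_k(P_F^yW_k^p)(t,x,v-V\theta_k).
\]
By construction $\rho_{w'}=\tilde r$, and $P_Fw'=e$ off $K$. All the operators above are local in time, so $w'$ and $e$ are supported in $[0,s+1/N]$. A translation by $V\theta_k$ costs a factor $C_mV^m$ in $\|\cdot\|_m$. Hence
\[
\|w'\|_m\le C_{m,p}N^{(c+2)(m+1)}\|r\|_{C^0},\qquad \|e\|_m\le C_{m,p}N^{(c+2)(m+1)-p}\|r\|_{C^0}.
\]

\emph{Step 3: removing the error.} Choose $N_*$ so that $1/N\le\tau$ and $e^{C/\tau^3}\le N$ for $N\ge N_*$, where $C$ comes from Proposition~\ref{null}. Part (ii) of that proposition gives $g$ supported in $[0,s+2\tau]$, with $P_Fg=e$ off $K$ and
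\[
\|g\|_m\le C_{m,p}N^{1+(c+2)(4m+1)-p}\|r\|_{C^0}.
\]
Set $w=w'-g$. Then $P_Fw$ acts in $K$ and $r-\rho_w=(r-\tilde r)+\rho_g$. This gives \eqref{stepest} with $a=1+(c+2)(8d+4)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{track}]
We use an iteration of Nash--Moser type. We may assume $\|r\|_{C^0}\le1$. Let $N_{n+1}=N_n^{8a}$ and $\tau_n=(\log N_n)^{-1/4}$. For $N_0$ large, $s':=s+2\sum_n\tau_n<T$. For $N_0$ large we can also choose integers $p_n\ge4(a+3)$, nondecreasing and tending to infinity slowly enough that
\[
\|r\|_{C^{p_n}}+\max_{m,p\le p_n}C_{m,p}\le N_n\qquad(n\ge0).
\]
Set $r_0=r$. Let $w_n$ be given by Lemma~\ref{step} applied to $r_n$ with the parameters $N_n$ and $p_n$, and put $r_{n+1}=r_n-\rho_{w_n}$. All these functions are supported in $[0,s']$.

Suppose that $\|r_j\|_{C^0}\le1$ for $j\le n$. Since $N_j^a\le N_n^{1/8}$ for $j<n$, the first bound in \eqref{stepest} gives
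\[
\|r_n\|_{C^{p_n}}\le\|r\|_{C^{p_n}}+\sum_{j<n}\|\rho_{w_j}\|_{C^{p_n}}\le N_n\big(1+nN_n^{(p_n+1)/8}\big)\le N_n^{2+p_n/4}.
\]
The second bound then gives
\[
\|r_{n+1}\|_{C^0}\le N_n^{a+3-3p_n/4}\le N_n^{-p_n/2}\le1 .
\]
By induction this holds for all $n$. For fixed $m$ and all large $n$, it follows that
\[
\|w_{n+1}\|_m\le N_n^{8a(1+a(m+1))-p_n/2}\le N_n^{-1}.
\]
So $w=\sum_nw_n$ converges in $C^\infty(\R;\cS)$. The function $P_Fw$ acts in $K$, and $r-\rho_w=\lim r_n=0$.
\end{proof}

\section{A dispersion relation}

We now construct the waves that obstruct controllability. They are needed at complex frequencies. Fix $q\ge1$. For a large integer $N$, let
\[
S=N^{4/5},\qquad L_N=\sqrt{\log N},\qquad D_N=\{\zeta\in\mathbb C:\ \Re\zeta>N,\ |\zeta|<2N^{11/10}\}.
\]
For $\zeta\in D_N$, $z\in\mathbb C$ and $0\le s\le S$, write $k=q\zeta$ and
\[
A(s)=\exp\int_0^s\frac{kz-s'^2}{k-s'}\dd s',\qquad \psi(s)=\frac{A(s)}{k-s}.
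\]
Since $|k-s|\ge|k|/2$ and $\Re(k-s)>0$, we have
\begin{equation}\label{Abound}
|A(s)|\le e^{2|z|s},\qquad\text{and}\qquad |A(S)|\le e^{2|z|S-S^3/(3k)}\quad\text{if $k$ is real}.
\end{equation}

\begin{lemma}\label{root}
For $N$ large there is a holomorphic function $z=z(\zeta)$ on $D_N$ such that $L_N<\Re z<3L_N$, $|\Im z|\le C/L_N$ and
\begin{equation}\label{disp}
1+\frac\kappa k\int_0^Sse^{-s^2/2}\psi(s)\dd s=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal Z=\{L_N<\Re z<3L_N,\ |\Im z|<1\}$. The following estimates are uniform for $\zeta\in D_N$ and $z\in\overline{\mathcal Z}$. For $s\le N^{1/4}$, the identity
\[
A(s)=e^{zs}\exp\int_0^s\frac{zs'-s'^2}{k-s'}\dd s'
\]
gives $k\psi(s)=e^{zs}(1+O(N^{-1/4}))$. By \eqref{Abound}, the range $s\ge N^{1/4}$ contributes $o(1)$ to the integrals of $se^{-s^2/2}k\psi(s)$ and of $se^{-s^2/2+zs}$. Furthermore,
\[
\int_0^\infty se^{-s^2/2+zs}\dd s=\sqrt{2\pi}\,ze^{z^2/2}+O(1),\qquad \int_0^\infty s|e^{-s^2/2+zs}|\dd s\le C|ze^{z^2/2}|,
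\]
and $|ze^{z^2/2}|\to\infty$ as $N\to\infty$. Hence
\[
k\int_0^Sse^{-s^2/2}\psi(s)\dd s=\sqrt{2\pi}\,ze^{z^2/2}\big(1+\epsilon(\zeta,z)\big),
\]
where $\epsilon$ is holomorphic and tends to zero uniformly.

Fix $c_\kappa\in\mathbb C$ with $e^{c_\kappa}=-1/(\kappa\sqrt{2\pi})$. Then \eqref{disp} holds at any fixed point of
\[
\Phi(z)=\big(4\log k+2c_\kappa-2\log z-2\log(1+\epsilon(\zeta,z))\big)^{1/2},
\]
where principal branches are used. The radicand has real part between $3L_N^2$ and $5L_N^2$, and its imaginary part is bounded. So $\Phi$ maps $\overline{\mathcal Z}$ into $\mathcal Z\cap\{|\Im z|\le C/L_N\}$. As $\mathcal Z$ is convex, the straight homotopy from $\Phi$ to a constant in $\mathcal Z$ has no fixed point on $\partial\mathcal Z$. By the argument principle, $z-\Phi(z)$ has exactly one zero in $\mathcal Z$, counted with multiplicity. This zero depends holomorphically on $\zeta$ by the implicit function theorem.
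\end{proof}

\section{Proofs of Theorems \ref{thL} and \ref{thNL} and of Corollary \ref{cor}}

We begin with the two positive results.

\begin{proof}[Proof of Theorem~\ref{thNL}]
We may decrease $T$, since $f$ will coincide with $f^*$ near the final time and can be continued by $f^*$. By Lemma~\ref{analytic}, we may thus assume that $T\le1$ and that $E[\rho_{f^*}]$ satisfies \eqref{an} for some $\sigma>0$.

Let $f_j\in\cS$ be the formal time derivatives at $t=0$ of the uncontrolled solution of \eqref{NL} with datum $f_0$. They are computed recursively from the equation. Borel's lemma gives $\tilde\rho\in C^\infty([0,T]\times\T^d)$ such that
\[
\partial_t^j\tilde\rho(0)=\rho_{f_j}\quad(j\ge0),\qquad \tilde\rho=\rho_{f^*}\quad\text{for }t\ge T/4 .
\]
The functions $f_j$ with $j\ge1$ have zero mass. So if $f_0$ and $f^*(0)$ have the same mass, we may add a function of $t$ to $\tilde\rho$ to make its mean constant, keeping both properties. The force $F=E[\tilde\rho]$ satisfies \eqref{an}.

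On $[0,T/2]$, solve $P_F\tilde f=0$ with $\tilde f(0)=f_0$. By induction, $\partial_t^j\tilde f(0)=f_j$ for all $j$. Since $P_Ff^*=0$ for $t\ge T/4$, we can apply Proposition~\ref{null}(i) to $\tilde f(T/2)-f^*(T/2)$. This extends $\tilde f$ smoothly to $[0,T]$, in such a way that $P_F\tilde f$ acts in $K$ and $\tilde f=f^*$ for $t\ge3T/4$.

The defect $r=\tilde\rho-\rho_{\tilde f}$ is flat at $t=0$ and vanishes for $t\ge3T/4$. Extend it by zero, let $w$ be given by Proposition~\ref{track}, and set $f=\tilde f+w$. Then $\rho_f=\tilde\rho$, so $F=E[\rho_f]$. Hence $f$ solves \eqref{NL} with the control $u=P_Ff$, which acts in $K$. Finally, $f(0)=f_0$ and $f=f^*$ near $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thL}(i)]
We may assume $T\le1$, and we argue in the same way with $F=0$. Choose $\tilde\rho$ vanishing for $t\ge T/4$ and having, at $t=0$, the Taylor series of the density of the formal uncontrolled solution of \eqref{L}. Solve $P\tilde h=-E[\tilde\rho]\cdot\nabla_v\mu$ on $[0,T/2]$ with $\tilde h(0)=h_0$. Drive $\tilde h$ to zero at time $3T/4$ by Proposition~\ref{null}(i). Then add the function $w$ that Proposition~\ref{track} associates with $r=\tilde\rho-\rho_{\tilde h}$. The sum $h$ has density $\tilde\rho$, so it solves \eqref{L} with a control acting in $K$.
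\end{proof}

We turn to the obstruction.

\begin{proof}[Proof of Theorem~\ref{thL}(ii)]
\emph{Step 1: the datum.} The set $\omega$ misses a hyperplane, which is therefore not dense. So this hyperplane has a primitive normal vector $k_0\in\Z^d$, and after a translation it is $\{k_0\cdot x\equiv\pi\bmod2\pi\}$. Put $q=|k_0|$, $\nu=k_0/q$, $n_j=2^{2^j}$ and
\[
h_0(x,v)=(\nu\cdot v)\mu(v)\sum_{j\ge1}e^{-n_j}\cos(n_jk_0\cdot x).
\]
This is a real-analytic element of $\cS$ with zero mass.

Suppose that $h$ and $u$ are as in the statement, with $h(0)=h_0$ and $h(T)=0$. Let $y(x)\in(-\pi,\pi]$ be the representative of $k_0\cdot x$ modulo $2\pi$. There is $\delta\in(0,\pi/2)$ such that $|y(x)|\le\pi-2\delta$ on the support of $u$. Below, $c$ and $C$ are positive constants independent of $N$.

\emph{Step 2: moment identities.} Define $H_n(t,s)=\hat h(t,nk_0,s\nu)$ for integers $n\ge1$, and
\[
U(t,\zeta,s)=(2\pi)^{-d}\iint u\,e^{-i\zeta y(x)-is\nu\cdot v}\dd x\dd v\qquad(\zeta\in\mathbb C).
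\]
The functions $H_n$ are continuous and uniformly bounded. The function $U$ is entire in $\zeta$, and $|U|\le e^{(\pi-2\delta)|\Im\zeta|}\|u(t)\|_{L^1}$. Test \eqref{L} against $e^{-ink_0\cdot x}$ times Schwartz functions of $\nu\cdot v$. With $k=qn$, we obtain in the sense of distributions
\begin{equation}\label{Hn}
\partial_tH_n-(k-s)\partial_sH_n+s^2H_n+\frac\kappa k\,se^{-s^2/2}H_n(t,0)=U(t,n,s).
\end{equation}

Take $N=n_j/2$ with $j$ large. Let $z(\zeta)$ be given by Lemma~\ref{root}, let $A$ and $\psi$ be the corresponding functions, and put $\lambda=q\zeta z(\zeta)$. For an integer $n\in D_N$, set $I_n(t)=\int_0^S\psi H_n\dd s$. Multiply \eqref{Hn} by $\psi$ and integrate over $[0,S]$; the boundary terms are justified by the continuity of $H_n$. We have $A(0)=1$ and $A'=(\lambda-s^2)\psi$, and the coefficient of $H_n(t,0)$ vanishes by \eqref{disp}. Thus
\[
I_n'+\lambda I_n=\int_0^S\psi\,U(t,n,s)\dd s+A(S)H_n(t,S).
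\]
Introduce the holomorphic function
\[
G(\zeta)=\int_0^Te^{-\lambda(T-t)}\int_0^S\psi(s)\,U(t,\zeta,s)\dd s\dd t,\qquad\zeta\in D_N .
\]
At integers we have $\Re\lambda>0$, and $|A(S)|\le e^{-cN^{13/10}}$ by \eqref{Abound}. Since $I_n(T)=0$, it follows that
\[
|G(n)+e^{-\lambda T}I_n(0)|\le Ce^{-cN^{13/10}}.
\]
The only $n_i$ in $D_N$ is $n_j=2N$, so $I_n(0)=0$ for $n\ne2N$. On the other hand, $H_{2N}(0,s)=-\frac i2e^{-2N}se^{-s^2/2}$, and \eqref{disp} gives $|I_{2N}(0)|=qNe^{-2N}/|\kappa|$. As $|\lambda(2N)|\le CNL_N$, we conclude that
\begin{equation}\label{values}
|G(2N)|\ge e^{-CN\sqrt{\log N}},\qquad |G(n)|\le Ce^{-cN^{13/10}}\quad(n\in D_N\cap\Z,\ n\ne2N).
\end{equation}

For complex $\zeta\in D_N$ and $N$ large, Lemma~\ref{root} gives
\[
\Re\lambda\ge-q|\Im z||\Im\zeta|\ge-\delta|\Im\zeta|/T .
\]
Also $|\psi|\le e^{CN^{4/5}L_N}$ by \eqref{Abound}. Hence
\begin{equation}\label{growth}
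|G(\zeta)|\le e^{N+(\pi-\delta)|\Im\zeta|}\qquad(\zeta\in D_N).
\end{equation}

\emph{Step 3: a contour integral.} Let $R=\lfloor N^{11/10}\rfloor$ and $\zeta_0=N+\frac12$. The half-disc $\Omega=\{\Re\zeta>\zeta_0,\ |\zeta-\zeta_0|<R\}$ has its closure in $D_N$. Its boundary stays at distance at least $\frac12$ from $\Z$, so $|\sin\pi\zeta|\ge ce^{\pi|\Im\zeta|}$ on $\partial\Omega$. The function
\[
Q(\zeta)=\exp\Big(-\frac{2\delta}\pi(\zeta-\zeta_0)\log\frac{\zeta-\zeta_0}R\Big)
\]
is holomorphic in $\Omega$ and continuous on $\overline\Omega$. If $\zeta-\zeta_0=\varrho e^{i\vartheta}$ with $|\vartheta|\le\pi/2$, then
\[
\log|Q(\zeta)|=\frac{2\delta}\pi\,\varrho\Big(\cos\vartheta\,\log\frac R\varrho+\vartheta\sin\vartheta\Big).
\]
Therefore $|Q|\le e^{\delta|\Im\zeta|}$ on $\partial\Omega$, $|Q(n)|\le e^R$ at the integers of $\Omega$, and $Q(2N)\ge e^{cN\log N}$.

The residue theorem gives
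\[
\sum_{n\in\Omega\cap\Z}(-1)^nG(n)Q(n)=\frac1{2i}\int_{\partial\Omega}\frac{G(\zeta)Q(\zeta)}{\sin\pi\zeta}\dd\zeta .
\]
By \eqref{growth}, the right side has modulus at most $CRe^N$. By \eqref{values}, the left side has modulus at least
\[
e^{cN\log N-CN\sqrt{\log N}}-CRe^{R-cN^{13/10}}.
\]
This is a contradiction when $j$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Otherwise $h^\varepsilon=(f^\varepsilon-\mu)/\varepsilon$ is bounded for $\|\cdot\|_{2d+2}$ along a sequence $\varepsilon\to0$. If $u^\varepsilon$ is the corresponding control, then
\[
Ph^\varepsilon+E[\rho_{h^\varepsilon}]\cdot\nabla_v(\mu+\varepsilon h^\varepsilon)=u^\varepsilon/\varepsilon .
\]
The fields $E[\rho_{h^\varepsilon}]$ are uniformly bounded, so $(1+|v|)^du^\varepsilon/\varepsilon$ is bounded in $L^2$. Along a subsequence, $u^\varepsilon/\varepsilon$ converges weakly to some $u\in L^1$ acting in $K$. By Ascoli's theorem, we may also assume that $h^\varepsilon\to h$ in $C([0,T];L^1)$. The limit solves \eqref{L} with $h(0)=h_0$ and $h(T)=0$, which contradicts Theorem~\ref{thL}(ii).
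\end{proof}

\end{document}
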